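# A Restarted Linearized Alternating Direction Method with Optimal $O(1/\varepsilon)$ Complexity for Capped-$\ell_1$ Compositely Regularized Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qiao, Zhang, Lu, and Su proved that the Linearized Alternating Direction Method of Multipliers (LADMM) has an $O(1/n)$ rate when a smooth convex loss is combined with a non-convex penalty of $Fx$ and $F$ has full row rank. This corresponds to $O(\varepsilon^{-2})$ iterations for an $\varepsilon$-critical point. We give a restarted method that keeps this guarantee under weaker assumptions and improves it to $O(1/n^2)$, that is, $O(\varepsilon^{-1})$ iterations, for the capped-$\ell_1$ penalty and every other continuous, separable, piecewise convex penalty. The bound holds from the first iteration and does not depend on the dimension. For capped-$\ell_1$ we prove a matching lower bound for all deterministic first-order methods, already with a least-squares loss. For the same penalty and a coercive loss, we also remove the rank assumption and obtain $O(\varepsilon^{-1})$ iterations with explicit polynomial constants.

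**Key words:** linearized alternating direction method; non-convex compositely regularized optimization; capped-$\ell_1$ penalty; restart; lower complexity bound

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ \varphi(x):=l(x)+r(Fx),\tag{1}$$

where $l$ is a smooth convex loss, $r:\mathbb R^m\to\mathbb R$ is a non-convex penalty, and $F\in\mathbb R^{m\times d}$. Splitting methods work with the equivalent form

$$\min_{x,z}\ l(x)+r(z)\quad\text{s.t.}\quad Fx-z=0.\tag{2}$$

Qiao et al. [1] analyzed LADMM and an adaptive variant for problem (2). They assume that $F$ has full row rank, that $r$ is a difference of convex functions, and that a coercivity condition holds. Their Theorems 1 and 2 show that limit points are critical and that the smallest squared step among $n$ iterations is $O(1/n)$. Their main application is the capped-$\ell_1$ penalty $r(z)=\gamma\sum_i\min(|z_i|,\theta)$.

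Convexity of $l$ is part of the model in Ref. [1], but the proofs there do not use it. We show that it allows a better order of convergence. Let $L$ be the Lipschitz constant of $\nabla l$, let $\Delta$ be the initial objective gap, and let $FF^\top\succeq\sigma^2I$. Our results are as follows.

1. One algorithm has the $O(1/n)$ rate for every penalty allowed in Ref. [1], and a global $O(1/n^2)$ rate for piecewise convex penalties (Theorem 1). With a line search it does not need to know $L$ (Theorem 2).
2. For capped-$\ell_1$, in the parameter range of Theorem 3, the deterministic first-order complexity of problem (1) is
$$\Theta\!\left(\frac{L\Delta}{\gamma\sigma\varepsilon}\right).$$
For the three other penalties tabulated in Ref. [1], the order $\varepsilon^{-2}$ cannot be improved.
3. For capped-$\ell_1$ and an arbitrary matrix $F$, $O(\varepsilon^{-1})$ iterations suffice under the coercivity assumption of Ref. [1] (Theorem 4). No singular value or error-bound constant enters the estimate, apart from $\|F\|$.

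These results require changing the iteration, because LADMM itself does not have the faster rate (Section 4.2).

## 2 Related Work

For surjective $F$, the analyses of ADMM in Refs. [1–3] give $O(\varepsilon^{-2})$ complexity. Liu et al. [4] showed that this order is necessary when the loss is non-convex. For arbitrary $F$ and Lipschitz $r$, Zhang et al. [5] obtain stationarity $\varepsilon$ and feasibility $\eta$ in $O(\varepsilon^{-2}\eta^{-1})$ iterations. This is the best explicit bound we know that covers capped-$\ell_1$ with arbitrary $F$. Lin et al. [6] obtain $O(\varepsilon^{-2})$ under subtransversality, but they require a prox-regular penalty, which excludes capped-$\ell_1$.

Faster rates are known asymptotically. The Kurdyka–Łojasiewicz inequality gives eventual linear convergence for some losses, with constants that depend on the instance [7]. Lu [8] bounded the number of support changes of hard thresholding by using the jump in its proximal mapping.

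The closest work is that of Yang and Li [9], who treat $F=I$ and piecewise convex penalties. They observe that a change of piece lowers the objective by a fixed amount, and deduce an $O(1/k^2)$ rate for objective values after some finite index $k_0$. Their theorem does not bound $k_0$. It also needs coercivity, a non-vanishing gradient at the kinks, and a step size that shrinks with the dimension. We use the counting idea of Refs. [8, 9] to obtain a global bound without these conditions, and we prove that the bound is optimal.

Several other tools are borrowed. Our momentum schedule and the weighted sum in Lemma 3 follow FISTA-G of Lee et al. [10], which builds on Kim and Fessler [11]. Turning a failure of acceleration into objective decrease is the principle of Refs. [12, 13]. For $\rho$-weakly convex problems the order $\sqrt{L\rho}\,\Delta/\varepsilon^2$ is known [14], and we do not claim that term of our bound as new. The lower bound uses the chain and resisting-oracle technique of Ref. [15]. There the chain is hidden by an arbitrary rotation, which a fixed separable penalty does not permit, so we hide it in directions close to coordinate vectors. Section 6.2 combines multi-stage convex relaxation [16] with smoothing [17]. Its new element is a bound on the number of convex subproblems that holds for every $F$.

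## 3 Preliminaries

Sections 4 and 5 use the following assumptions. Convexity of $l$ is stated wherever it is needed. The letter $C$ denotes an absolute constant that may change between occurrences.

**Assumption 1** The gradient $\nabla l$ is $L$-Lipschitz.

**Assumption 2** The function $r$ is lower semicontinuous and bounded below, and $\Delta:=\varphi(x^0)-\inf\varphi<\infty$.

**Assumption 3** $FF^\top\succeq\sigma^2I$ for some $\sigma>0$.

All three follow from the assumptions of Ref. [1].

We write $g\in\partial r(z)$ if $g$ is a proximal subgradient. This means that $r(z')\ge r(z)+\langle g,z'-z\rangle-c\|z'-z\|^2$ for some $c$ and all $z'$ near $z$. The residual of the optimality system of problem (2) at the feasible pair $(x,Fx)$ is

$$R(x)=\inf_{\lambda,\ g\in\partial r(Fx)}\Big(\|\nabla l(x)-F^\top\lambda\|^2+\sigma^2\|g+\lambda\|^2\Big)^{1/2}.$$

We call $x$ *critical* if $\nabla l(x)+F^\top g=0$ for some $g\in\partial r(Fx)$. If $r=r_1-r_2$ with $r_1,r_2$ convex, then $g+\partial r_2(Fx)\subseteq\partial r_1(Fx)$. Such a point is therefore also critical in the sense of Ref. [1].

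For $\beta>0$, let $\operatorname{prox}_\beta(u)=\operatorname{argmin}_z\{r(z)+\frac\beta2\|z-u\|^2\}$, and let $Z_\beta$ be the union of these sets over all $u$.

**Definition 1** Let $\rho\ge0$ and $0<q\le\infty$. The penalty $r$ has *type $(\rho,q)$ at $\beta$* if $Z_\beta$ can be partitioned into *cells* with two properties.

(i) Points $z,z'$ in different cells satisfy $\beta\|z-z'\|^2\ge q$.

(ii) If $z\in\operatorname{prox}_\beta(u)$, $g=\beta(u-z)$, and $z'$ is in the cell of $z$, then

$$r(z')\ge r(z)+\langle g,z'-z\rangle-\tfrac\rho2\|z'-z\|^2.\tag{3}$$

By the definition of the proximal mapping, Formula (3) always holds with $\rho=\beta$, for all $z'\in\mathbb R^m$.

**Lemma 1** The separable penalties $r(z)=\sum_ip(z_i)$ in Table 1 have the stated types for every $m$ and $\beta$.

**Table 1** Types of penalties. The log-sum penalty (LSP), smoothly clipped absolute deviation (SCAD), and minimax concave penalty (MCP) are parametrized as in Ref. [1].

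| $p$ | $\rho$ | $q$ |
|---|---|---|
| Capped-$\ell_1$ | $0$ | $\min(\gamma^2/\beta,\,2\gamma\theta)$ |
| Continuous, bounded below, and convex on each of finitely many intervals covering $\mathbb R$ | $0$ | some $q(p,\beta)>0$ |
| LSP | $\gamma/\theta^2$ | $\infty$ |
| SCAD | $1/(\theta-1)$ | $\infty$ |
| MCP | $1/\theta$ | $\infty$ |

The type is used only in the analysis. The algorithms do not need it.

## 4 RLADM

This section defines the Restarted Linearized Alternating Direction Method (RLADM) and states its convergence properties. All proofs are in the Appendix.

### 4.1 Algorithm

Let $P=I-F^\top(FF^\top)^{-1}F$ be the projector onto $\ker F$. Put $M=P+F^\top F/\sigma^2\succeq I$, and write $\langle\cdot,\cdot\rangle_M$ and $\|\cdot\|_M$ for the associated inner product and norm. Given $\delta>0$ and $\beta=\delta/\sigma^2$, a *step* from $y$ is

$$\begin{aligned}\lambda^+&=(FF^\top)^{-1}F\nabla l(y),\\ z^+&\in\operatorname{prox}_\beta(Fy-\lambda^+/\beta),\\ x^+&=F^\top(FF^\top)^{-1}z^++P\big(y-\nabla l(y)/\delta\big).\end{aligned}\tag{4}$$

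The $z$-update is that of LADMM. The multiplier is a least-squares estimate, and the linearized $x$-update enforces $Fx^+=z^+$ exactly. Equivalently, Formula (4) is a proximal gradient step in the metric $M$. Like LADMM, it uses a gradient, a proximal mapping of $r$, and linear solves with a fixed matrix.

A *stage of length $T$* from $x_0$ uses the numbers

$$t_T=1,\qquad t_k=\tfrac12+\sqrt{(t_{k+1}-\tfrac14)^2+\tfrac3{16}}\quad(1\le k<T).\tag{5}$$

Set $y_1=x_0$. For $k=1,\dots,T$, let $x_k$ be the result of a step from $y_k$, and for $k<T$ set

$$y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}).$$

The stage is *accepted* if

$$\delta T^2\|y_T-x_T\|_M^2\le200\,\big(\varphi(x_0)-\varphi(x_T)\big).\tag{6}$$

> **Algorithm 1 RLADM**
>
> Choose $\delta\ge2L$. Set $\bar x\leftarrow x^0$ and $T\leftarrow1$. Repeat:
>
> 1. Run a stage of length $T$ from $x_0=\bar x$.
> 2. Let $\bar x$ be a point with the smallest value of $\varphi$ among $x_1,\dots,x_T$.
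> 3. If the stage is accepted, record $x_T$ and set $T\leftarrow2T$. Otherwise set $T\leftarrow1$.

Our iteration counts include every step, also those in rejected stages.

### 4.2 Convergence analysis

Write $e=y-x^+$. The condition $\delta\ge2L$ is used only through the inequalities

$$l(x^+)\le l(y)-\langle\nabla l(y),e\rangle+\tfrac\delta4\|e\|_M^2,\qquad\|\nabla l(x^+)-\nabla l(y)\|\le\tfrac\delta2\|e\|_M.\tag{7}$$

The next three lemmas assume that every step satisfies Formula (7).

**Lemma 2** A step satisfies $R(x^+)\le\frac32\delta\|e\|_M$ and $\varphi(x^+)\le\varphi(y)-\frac\delta4\|e\|_M^2$. If $l$ is convex, then

$$\frac{\varphi(x)-\varphi(x^+)}{\delta}\ge\langle e,x-x^+\rangle_M-\tfrac14\|e\|_M^2-\tfrac\omega2\|x-x^+\|_M^2\tag{8}$$

holds for all $x$ with $\omega=1$. It holds with $\omega=\rho/\beta$ if $r$ has type $(\rho,q)$ and $Fx$ is in the cell of $z^+$.

The following lemma is the main estimate.

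**Lemma 3** Let $l$ be convex and let $r$ have type $(\rho,q)$ at $\beta$. Consider a stage with $Fx_0\in Z_\beta$ and $4\rho T^2\le\beta$. If $Fx_0,\dots,Fx_T$ lie in one cell, the stage is accepted. Otherwise,

$$\min_{1\le k\le T}\varphi(x_k)\le\varphi(x_0)-q/12.$$

**Lemma 4** Let $l$ be convex and let $r$ have type $(0,q)$ at $\beta$. Suppose that $\{\varphi\le\varphi(x^0)\}$ has diameter at most $D$ in $\|\cdot\|_M$. Consider consecutive accepted stages $j=0,1,\dots$ whose recorded points are mapped by $F$ into one cell. Let $A_j$ be the value of $T^2\|y_T-x_T\|_M$ in stage $j$. Then $A_j\le C\max(A_0,D)$ for all $j$.

**Theorem 1** Under Assumptions 1–3, let $\varepsilon_n$ be the smallest residual among the points recorded by Algorithm 1 in its first $n\ge1$ steps.

(a) Infinitely many points are recorded. They lie in $\{\varphi\le\varphi(x^0)\}$, their residuals tend to zero, and each of their limit points is critical. Moreover, $\varepsilon_n^2\le1800\,\delta\Delta/n$.

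(b) If $l$ is convex and $r$ has type $(\rho,q)$ at $\beta$, then

$$\varepsilon_n^2\le C\left(\frac{\delta\Delta}{n^2}+\frac{\delta\Delta^2}{q\,n^2}+\frac{\sigma\sqrt{\delta\rho}\,\Delta}{n}\right).\tag{9}$$

(c) If in addition $\rho=0$ and $\{\varphi\le\varphi(x^0)\}$ is bounded, then the last point recorded within $n$ steps has squared residual $O(1/n^4)$ as $n\to\infty$.

Part (a) is the counterpart of Theorem 1 of Ref. [1], whose coercivity assumption makes the level set bounded. Parts (b) and (c) improve the rate.

**Corollary 1** Let $l$ be convex, let $r$ be the capped-$\ell_1$ penalty, and take $\delta=2L$. Algorithm 1 records a point with $R\le\varepsilon$ within

$$1+\frac C\varepsilon\left(\frac{L\Delta}{\gamma\sigma}+\Delta\sqrt{\frac L{\gamma\theta}}+\sqrt{L\Delta}\right)\tag{10}$$

steps. Every limit point of the recorded points is a local minimizer of $\varphi$.

The algorithms of Ref. [1] satisfy no such bound. Let $\delta$ be their proximal parameter, $n\ge\delta/(2L)$, and $\mu=\delta/(2n)$. Take $F=(1,0)$, $l(u,w)=\frac L2u^2+\frac\mu2w^2$, and $x^0=(0,\sqrt{2\Delta/\mu})$. For any penalty parameters, their iterates obey $w^k=(1-\mu/\delta)^kw^0\ge w^0/2$ for $k\le n$. Hence $R(x^k)^2\ge(\mu w^k)^2\ge\delta\Delta/(4n)$ for all $k\le n$.

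## 5 AdaRLADM

### 5.1 Algorithm and line-search criterion

When $L$ is unknown, Formula (7) can be tested directly. This costs at most one more gradient per step.

> **Algorithm 2 AdaRLADM**
>
> Choose any $\delta_0>0$ and run Algorithm 1 with $\delta=\delta_0$, testing Formula (7) after each step. If the test fails, discard the current stage, keep $\bar x$, and set $\delta\leftarrow2\delta$, $\beta\leftarrow2\beta$, and $T\leftarrow1$.

### 5.2 Convergence analysis

**Theorem 2** Under Assumptions 1–3, let $\bar\delta=\max(\delta_0,4L)$ and $J=\lfloor\log_2(\bar\delta/\delta_0)\rfloor$. The test in Algorithm 2 fails at most $J$ times. For $n>J$, the conclusions of Theorem 1 hold with $\delta$ replaced by $\bar\delta$, with $n$ replaced by $n-J$ on the right-hand sides, and with larger absolute constants. In parts (b) and (c), $r$ is assumed to have type $(\rho,q)$ at each of the values $\beta=2^j\delta_0/\sigma^2$, $0\le j\le J$.

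## 6 Capped-$\ell_1$ Regularization

### 6.1 Lower complexity bound

A *deterministic first-order method* knows $r$, $F$, $x^0$, and all constants. It learns about $l$ by querying values and gradients at points of its choice, and then outputs a point. Its other computations are unrestricted.

**Theorem 3** There is an absolute constant $c>0$ with the following property. Fix $L,\sigma,\Delta,\varepsilon>0$ and one of these two settings.

(a) The penalty is capped-$\ell_1$, with $L\theta\ge3\gamma\sigma^2$, $L\Delta\ge10^5\gamma^2\sigma^2$, and $\varepsilon\le\gamma\sigma/75$. Put $n_*=cL\Delta/(\gamma\sigma\varepsilon)$.

(b) The penalty is LSP, SCAD, or MCP, with $\rho$ as in Table 1 and $L\ge3\rho\sigma^2$, and $\varepsilon$ is sufficiently small in terms of the other parameters. Put $n_*=c\sigma\sqrt{L\rho}\,\Delta/\varepsilon^2$.

For every deterministic first-order method that makes fewer than $n_*$ queries, there is an instance on which its output has $R>\varepsilon$. In this instance $F=[\sigma I_m,0]$ for some $m$, the loss is strongly convex with $L$-Lipschitz gradient, and $\varphi(x^0)-\inf\varphi\le\Delta$. In setting (a), the loss is a least-squares function up to an additive constant.

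In setting (a), the first term in parentheses in Formula (10) dominates the other two. Algorithm 1 is therefore optimal up to an absolute constant in all the parameters. In setting (b), the lower bound matches the last term of Formula (9).

### 6.2 Generalized capped-$\ell_1$ regularization with an arbitrary matrix

Assumption 3 fails when $F$ is the oriented incidence matrix of a graph with a cycle. We now drop it. Given tolerances $\varepsilon,\eta>0$, put $\mu=\eta/(\gamma\sqrt m)$ and define the Huber function

$$H(t)=\min_s\Big\{\gamma|s|+\frac{(t-s)^2}{2\mu}\Big\}.$$

For $S\subseteq\{1,\dots,m\}$, let

$$\varphi_S(x)=l(x)+\sum_{i\in S}H((Fx)_i)+\gamma\theta\,(m-|S|).$$

For convex $l$, this function is convex and its gradient is Lipschitz with constant $L_\mu=L+\|F\|^2/\mu$.

> **Algorithm 3 RLADM with single switches**
>
> Set $x\leftarrow x^0$ and $S\leftarrow\{i:|(Fx^0)_i|\le\theta\}$. Repeat:
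>
> 1. Run Algorithm 1 from $x$ on the loss $\varphi_S$, with zero penalty, identity matrix, $\sigma=1$, and $\delta=2L_\mu$. Replace $x$ by the first recorded point with $\|\nabla\varphi_S\|\le\varepsilon$.
> 2. Call an index $i$ *violated* if $i\in S$ and $H((Fx)_i)\ge\gamma\theta$, or if $i\notin S$ and $H((Fx)_i)\le\gamma\theta$.
> 3. If no index is violated, stop. Otherwise change the membership in $S$ of exactly one violated index.
>
> On stopping, set $g_i=H'((Fx)_i)$ for $i\in S$ and $g_i=0$ otherwise. Return $x$, $g$, and $z=Fx-\mu g$.

**Theorem 4** Let $F$ be arbitrary, let $r$ be the capped-$\ell_1$ penalty, and let $l$ be convex and satisfy Assumption 1. Suppose that $\|x\|\le D$ whenever $l(x)\le\varphi(x^0)$. Define

$$\Delta_0=\varphi(x^0)-\inf l,\qquad q_0=\frac{\gamma^2\theta^2}{32(LD^2+4\gamma\theta)}.$$

If $\varepsilon\le q_0/(4D)$ and $\eta\le\theta/\sqrt m$, then Algorithm 3 stops after at most $2\Delta_0/q_0$ switches, and its output satisfies

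$$g\in\partial r(z),\qquad\|\nabla l(x)+F^\top g\|\le\varepsilon,\qquad\|Fx-z\|\le\eta.$$

The total number of steps is at most

$$C\Big(1+\frac{\Delta_0}{q_0}\Big)\left(1+\sqrt{\frac{LD}\varepsilon}+\|F\|\sqrt{\frac{\gamma\sqrt m\,D}{\varepsilon\eta}}\right).$$

A finite $D$ exists under Assumption 2 of Ref. [1]. The steps use values and gradients of $l$ and products with $F$ and $F^\top$, and no linear solves. For $\eta=\varepsilon$ the count is $O(\varepsilon^{-1})$, whereas the general bound of Ref. [5] gives $O(\varepsilon^{-3})$ for this problem.

## 7 Conclusion

For the model of Ref. [1], piecewise convex penalties allow a global $O(1/n^2)$ rate for the squared residual, in place of $O(1/n)$. For capped-$\ell_1$ this rate is optimal among deterministic first-order methods when the dimension is unrestricted. With a coercive loss, the same order is attainable without a rank condition on $F$. We have not optimized the absolute constants or tested the methods numerically, and we do not claim that the dependence on $D$ and $m$ in Theorem 4 is sharp.

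## Appendix

### A.1 Proof of Lemma 1

It suffices to treat $m=1$, because products of scalar cells satisfy Definition 1 with the same constants.

For LSP, SCAD, and MCP, the function $p(t)+\rho t^2/2$ is convex. Formula (3) then holds for every proximal subgradient, and one cell suffices.

The capped-$\ell_1$ penalty is the minimum of the convex functions $\gamma|t|$ and $\gamma\theta$. Comparing their proximal values gives the threshold

$$u_*=\begin{cases}\theta+\gamma/(2\beta),&\theta\ge\gamma/(2\beta),\\ \sqrt{2\gamma\theta/\beta},&\text{otherwise.}\end{cases}$$

The proximal points are $\operatorname{sign}(u)[|u|-\gamma/\beta]_+$ for $|u|\le u_*$, and $u$ for $|u|\ge u_*$. Take the cells $\{|z|\le[u_*-\gamma/\beta]_+\}$ and $\{|z|\ge u_*\}$. Their distance is

$$\min(u_*,\gamma/\beta)=\min\big(\sqrt{2\gamma\theta/\beta},\,\gamma/\beta\big).$$

On each cell, $p$ equals one of the two convex functions, and $z$ is the proximal point of that function. Hence Formula (3) holds with $\rho=0$.

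For a piecewise convex $p$, merge adjacent intervals whenever $p$ is convex on their union. At each remaining breakpoint $a$, the left derivative exceeds the right derivative, so $\partial p(a)=\emptyset$. Suppose that points $z_j\in Z_\beta$ tend to $a$. Formula (3) with $\rho=\beta$ and $z'=a\pm1$ shows that the associated $g_j$ are bounded. Passing to a limit in the same formula gives an element of $\partial p(a)$, a contradiction. Thus $Z_\beta$ avoids a neighborhood of each breakpoint. Its intersections with the intervals are cells at positive distance, and convexity on each interval gives Formula (3) with $\rho=0$. ∎

### A.2 Proof of Lemma 2

In Sections A.2–A.5 we abbreviate $\|\cdot\|_M$ to $|\cdot|$ and $\langle\cdot,\cdot\rangle_M$ to $(\cdot,\cdot)$.

The $z$-update gives $g:=\beta Fe-\lambda^+\in\partial r(z^+)$. The other two updates give $\nabla l(y)-F^\top\lambda^+=P\nabla l(y)=\delta Pe$. Therefore

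$$\begin{pmatrix}\nabla l(x^+)-F^\top\lambda^+\\ \sigma(g+\lambda^+)\end{pmatrix}=\begin{pmatrix}\nabla l(x^+)-\nabla l(y)\\0\end{pmatrix}+\delta\begin{pmatrix}Pe\\Fe/\sigma\end{pmatrix}.$$

By Formula (7), this vector has norm at most $\frac32\delta|e|$. The same identities give

$$\nabla l(y)+F^\top g=\delta Me.\tag{11}$$

If $l$ is convex, or if $x=y$, then $l(x)\ge l(y)+\langle\nabla l(y),x-y\rangle$. Together with Formula (7), this yields

$$l(x)\ge l(x^+)+\langle\nabla l(y),x-x^+\rangle-\tfrac\delta4|e|^2.$$

Add Formula (3) with $z'=Fx$, and use Eq. (11) and $\beta\|Fv\|^2\le\delta|v|^2$. The result is Formula (8). The case $x=y$, $\omega=1$ is the stated descent inequality. ∎

### A.3 Proof of Lemma 3

Put

$$\omega=\rho/\beta,\quad f_k=\varphi(x_k)/\delta,\quad v_k=x_k-x_{k-1},\quad e_k=y_k-x_k,\quad s_k=T-k+1.$$

Let $\alpha_{k+1}=(t_k-1)/t_{k+1}$ for $1\le k<T$, and let $\alpha_1=\alpha_{T+1}=0$ and $v_0=0$. Then $e_k=\alpha_kv_{k-1}-v_k$. Formula (5) implies

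$$2t_k(t_k-1)=t_{k+1}(2t_{k+1}-1),\qquad\tfrac14\le t_k-t_{k+1}\le\tfrac38.\tag{12}$$

Consequently $(s_k+3)/4\le t_k\le(3s_k+5)/8\le T$, and

$$1-\alpha_{k+1}^2\ge1-\alpha_{k+1}\ge\frac1{2t_k},\qquad\omega\le\frac1{4T^2}\le\frac1{4t_k}.$$

*Energy estimate.* Suppose that $Fx_{k-1}$ and $Fx_k$ share a cell. Formula (8) with $x=x_{k-1}$, together with $|e_k+v_k|^2=\alpha_k^2|v_{k-1}|^2$, gives

$$f_{k-1}-f_k\ge\tfrac{1-\omega}2|v_k|^2-\tfrac{\alpha_k^2}2|v_{k-1}|^2+\tfrac14|e_k|^2.\tag{13}$$

Without the cell condition, the same inequality holds with $\omega$ replaced by $1$. If $Fx_0,\dots,Fx_k$ share a cell, summation yields

$$f_0-f_k\ge\tfrac{\alpha_{k+1}^2}2|v_k|^2+\sum_{i=1}^k\frac{|v_i|^2}{8t_i}.\tag{14}$$

*A stage that changes cell.* Let the first change occur at step $k$, and let $G=\max_{0\le i\le T}(f_0-f_i)$. Formula (14) at $k-1$ gives

$$\alpha_k^2|v_{k-1}|^2\le2(f_0-f_{k-1})\le2G.$$

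Formula (13) with $\omega$ replaced by $1$ then gives $|e_k|^2\le4(f_0-f_k)\le4G$. Hence

$$q\le\beta\|Fv_k\|^2\le\delta|v_k|^2\le(2+\sqrt2)^2\delta G\le12\,\delta G.$$

This is the second claim.

*A stage within one cell.* Define $b_T=1$, $b_k=\alpha_{k+1}b_{k+1}$ for $k<T$, and $w_k=(2t_k-1)b_k$. By Formula (12), $w_{k+1}=2t_kb_k=w_k+b_k$ for $k<T$.

Put $d_k=x_T-x_k$. At step $k$, apply Formula (8) with $x=x_{k-1}$ and weight $w_k$, and with $x=x_T$ and weight $b_k$. Summing over $k$ gives

$$w_1(f_0-f_T)\ge\sum_{k=1}^T\Big[(e_k,b_kd_k-w_kv_k)-\tfrac12t_kb_k|e_k|^2\Big]-\frac\omega2\Sigma,\tag{15}$$

where $\Sigma=\sum_k(w_k|v_k|^2+b_k|d_k|^2)$.

Let $V_0=0$ and $V_k=b_k[(t_k-1)|v_k|^2-(v_k,d_k)]$, so that $V_T=0$. Substituting $e_k=\alpha_kv_{k-1}-v_k$ and $d_{k-1}=d_k+v_k$, we find

$$\begin{aligned}(e_k,b_kd_k-w_kv_k)-t_kb_k|e_k|^2&=V_k+b_k\alpha_k(v_{k-1},d_{k-1})-t_kb_k\alpha_k^2|v_{k-1}|^2\\&=V_k-V_{k-1}.\end{aligned}$$

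The sum in Formula (15) therefore equals $\frac12\sum_kt_kb_k|e_k|^2\ge\frac12|e_T|^2$. Thus

$$|e_T|^2\le2w_1(f_0-f_T)+\omega\Sigma.\tag{16}$$

To bound the weights, let $\pi_k=w_kt_k(2t_k-1)$. Then $\pi_T=1$, and Formula (12) gives $\pi_{k+1}=\pi_k\big(1-(2t_k-1)^{-2}\big)$. Since $2t_k-1\ge(s_k+1)/2$ and $\prod_{j\ge3}(1-4/j^2)=1/6$, we have $\pi_k\le6$. Hence

$$w_k\le\frac{48}{(s_k+1)(s_k+3)},\qquad(s_k-1)b_k\le\frac{96}{(s_k+1)(s_k+2)}.$$

Use $|d_k|^2\le(s_k-1)\sum_{i>k}|v_i|^2$ and exchange the order of summation. With Formula (14), this gives

$$\Sigma\le\sum_i\frac{24+96}{s_i+2}|v_i|^2\le360\sum_i\frac{|v_i|^2}{8t_i}\le360(f_0-f_T).$$

Formula (16) now yields $T^2|e_T|^2\le(96+90)(f_0-f_T)$, so the stage is accepted. ∎

### A.4 Proof of Lemma 4

Let stage $j$ have length $T_j$ and recorded point $\hat x_j$, and put $a_j=A_j/T_j^2$. Stage $j+1$ starts at a point with value at most $\varphi(\hat x_j)$. Formula (6), followed by Formula (8) with $\omega=0$, gives

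$$T_{j+1}^2a_{j+1}^2\le\frac{200}\delta\big(\varphi(\hat x_j)-\varphi(\hat x_{j+1})\big)\le200Da_j+50a_j^2.$$

Since $T_{j+1}=2T_j$, we obtain $A_{j+1}^2\le800DA_j+200A_j^2/T_j^2$. Put $B_j=\max(A_j,1000D)$. Then $B_{j+1}\le15B_j$ always, and $B_{j+1}\le B_j$ when $T_j\ge32$. At most five of the stages have $T_j<32$. ∎

### A.5 Proof of Theorem 1 and Corollary 1

(a) The first step of a stage starts from $x_0$. By Lemma 2, $\varphi(\bar x)$ never increases and every stage of length one is accepted. Hence infinitely many points are recorded, and Formula (6) places them in the initial level set.

Summing Formula (6) over accepted stages gives $\sum\delta T^2|e_T|^2\le200\Delta$. Thus $e_T\to0$ along these stages, and the residuals tend to zero by Lemma 2.

Suppose that a subsequence of recorded points tends to $x^*$. The corresponding points $y_T$ also tend to $x^*$, so the multipliers and the subgradients $g=\beta Fe_T-\lambda^+$ converge. Call the last limit $g^*$. Equation (11) gives $\nabla l(x^*)+F^\top g^*=0$. Formula (3) with $\rho=\beta$ passes to the limit by lower semicontinuity, so $g^*\in\partial r(Fx^*)$.

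For the rate, we may assume $\varepsilon:=\varepsilon_n>0$. Divide the first $n$ steps into *rounds*, starting a new round whenever $T=1$. In round $i$, let $T_i$ be the length of the last completed accepted stage, and let $\Delta_i$ be the decrease of $\varphi(\bar x)$. The round has fewer than $4T_i$ steps, and $\sum_i\Delta_i\le\Delta$. Lemma 2 and Formula (6) give

$$T_i^2\varepsilon^2\le450\,\delta\Delta_i.\tag{17}$$

Therefore $n\le4\sum_iT_i^2\le1800\,\delta\Delta/\varepsilon^2$.

(b) Every round except possibly the last ends with a rejected stage of length $2T_i$. That stage starts from the output of an earlier step, so $Fx_0\in Z_\beta$. By Lemma 3, either $16\rho T_i^2>\beta$ or $\Delta_i\ge q/12$. In these two cases Formula (17) gives, respectively,

$$T_i\le4\sqrt{\rho/\beta}\;T_i^2\le\frac{C\sigma\sqrt{\delta\rho}\,\Delta_i}{\varepsilon^2}\qquad\text{or}\qquad T_i\le\frac{C\sqrt{\delta\Delta_i}}\varepsilon\le\frac{C\sqrt{\delta/q}\,\Delta_i}\varepsilon.$$

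For the last round we use $T_i\le C\sqrt{\delta\Delta}/\varepsilon$. Summing over the rounds, we obtain

$$n\le C\left(\frac{\sqrt{\delta\Delta}}\varepsilon+\frac{\sqrt{\delta/q}\,\Delta}\varepsilon+\frac{\sigma\sqrt{\delta\rho}\,\Delta}{\varepsilon^2}\right).\tag{18}$$

One of the three terms is at least $n/(3C)$, which proves Formula (9).

(c) When $\rho=0$, Lemma 3 applies to every stage after the first. Each stage that changes cell lowers $\varphi(\bar x)$ by at least $q/12$, so there are finitely many such stages. After some step $n_0$, all stages are therefore accepted and stay in one cell. By Lemmas 2 and 4, the point recorded by such a stage of length $T$ has residual $O(T^{-2})$. If it is the last point recorded within $n$ steps, then $n\le n_0+4T$. This proves (c).

Formula (10) follows from Formula (18) and Table 1. At a critical point $x^*$, no entry of $Fx^*$ equals $\pm\theta$, because the penalty has no proximal subgradient there. Hence $\varphi$ is convex near $x^*$, and $x^*$ is a local minimizer. ∎

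### A.6 Proof of Theorem 2

The test cannot fail when $\delta\ge2L$. Hence $\delta\le\bar\delta$ throughout, and there are at most $J$ failures.

Remove the failed steps. For each value of $\delta$, the remaining steps form an initial segment of a run of Algorithm 1 in which Formula (7) holds and the initial gap is at most $\Delta$. The counting in Section A.5 applies to each segment with $\varepsilon=\varepsilon_n$. The values of $\delta$ double, so their sum is at most $2\bar\delta$ and the sum of their square roots is at most $4\sqrt{\bar\delta}$. Adding the bounds for the segments proves the rate estimates. The asymptotic statements follow by applying Section A.5 to the last, infinite segment. ∎

### A.7 Proof of Theorem 3

Auxiliary notation in this proof is local. Subgradients of scalar penalties are taken in the Clarke sense. This can only decrease $R$, so it strengthens the claim.

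**Step 1: Normalization.** We choose $z_0,a,h>0$ and a convex function $W$.

- In setting (a), let $a=\gamma$, $h=85\gamma\sigma^2/L$, $z_0=\theta-h/40>0$, and $W=0$.
- In setting (b), fix an interval $[z_0,z_1]\subset(0,\infty)$ on which $p''\le-\rho/2$. Let $a=75\varepsilon/\sigma$, $h=40a/\rho$, and $W(u)=40\operatorname{dist}(u,[0,1])^2$. For small $\varepsilon$ we have $z_0+h\le z_1$.

Define

$$\tilde p(u)=\frac{p(z_0+hu)-p(z_0)-p'(z_0)hu}{ah}.$$

For $s\in-\partial\tilde p(u)$ and $f=s-W'(u)$, we claim that

$$us\le40u^2,\qquad uf\le40|u|,\qquad f\ge0\ \text{ if }u\le1,\qquad f\ge1\ \text{ if }\tfrac1{20}\le u\le1.\tag{19}$$

In setting (a), $s\ge0$ everywhere. Also $s=0$ on $[0,1/40)$, $s\in[0,1]$ at $1/40$, and $s=1$ beyond that point. This gives Formula (19).

In setting (b), weak convexity gives $us\le40u^2$, and the choice of interval gives $s\ge20u$ on $[0,1]$. For $u<0$ we have $f\ge40u-80u\ge0$. For $u>1$ we have $f\le40u-80(u-1)\le40$. Formula (19) follows again.

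By integration, $\tilde p(u)\ge-20u^2$ and $\tilde p(u)+W(u)\ge-40|u|$. Now set

$$Q=ah,\qquad b=\sqrt{85Q/L},\qquad N=\Big\lfloor\frac\Delta{801Q}\Big\rfloor,\qquad T=\Big\lfloor\frac Q{75b\varepsilon}\Big\rfloor,\qquad K=N(T+1).$$

The hypotheses give $b\le h/\sigma$, $Q/b\ge a\sigma\ge75\varepsilon$, and $N,T\ge1$. Thus $K$ is at least an absolute constant times $\Delta\sqrt{L/Q}/\varepsilon$. For small enough $c$, this gives $K\ge n_*$ in both settings.

**Step 2: A chain.** Let $\zeta\in\mathbb R^K$ have the ordered entries

$$w_{1,1},\dots,w_{1,T},\ u_1,\ \dots,\ w_{N,1},\dots,w_{N,T},\ u_N,$$

and put $u_0=1$. Define

$$\tau_{j,0}=u_{j-1}-\frac{w_{j,1}}{\sqrt T},\qquad\tau_{j,k}=\sqrt T(w_{j,k}-w_{j,k+1})\ \ (0<k<T),\qquad\tau_{j,T}=\frac{w_{j,T}}{\sqrt T}-u_j,$$

$$E(\zeta)=\sum_{j=1}^N\Big[\frac{\tau_{j,0}^2+\tau_{j,T}^2+u_j^2}2+\frac1{2T}\sum_{k=1}^{T-1}\tau_{j,k}^2+W(u_j)\Big].$$

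The quadratic part of $E$ has a positive definite Hessian of norm at most $5$. Hence $E$ is strongly convex and $\nabla E$ is $85$-Lipschitz. Also $E(0)=\frac12$ and $\|\nabla E(0)\|\le1$. If $\zeta$ is supported on its first $i-1$ entries, then $\nabla E(\zeta)$ is supported on its first $i$ entries.

*Claim.* Let $e=1/48$. Suppose that $E(\zeta)+\sum_j\tilde p(u_j)$ has a subgradient whose $u$-part has norm at most $e$ and whose $w$-part has norm at most $e/T$. Then $u_N\ge\frac12$.

The derivative with respect to $w_{j,k}$ is $(\tau_{j,k}-\tau_{j,k-1})/\sqrt T$. By the Cauchy–Schwarz inequality, any two of $\tau_{j,0},\dots,\tau_{j,T}$ differ by at most $e$. Moreover,

$$u_{j-1}-u_j=\tau_{j,0}+\tau_{j,T}+\frac1T\sum_{k=1}^{T-1}\tau_{j,k}.$$

So each $\tau_{j,k}$ is within $e$ of $(u_{j-1}-u_j)/\kappa$, where $\kappa=3-1/T\in[2,3]$.

Put $\tau_{N+1,0}=0$ and $u_{N+1}=u_N$. The $u_j$-entry of the subgradient is $\tau_{j+1,0}-\tau_{j,T}+u_j-f_j$, with $f_j$ as in Formula (19). Therefore

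$$\frac{2u_j-u_{j-1}-u_{j+1}}\kappa+u_j\ge f_j-3e\qquad(1\le j\le N).$$

If the smallest $u_j$ is negative, then at that index the fraction is non-positive and $f_j\ge0$. Hence all $u_j\ge-3e$, and consequently

$$(2+\kappa)u_j\ge u_{j-1}+\kappa f_j-\tfrac14.$$

Suppose that $u_{j-1}\ge\frac12$ and $u_j<\frac12$. Since $f_j\ge0$, we get $u_j\ge\frac1{20}$. Then $f_j\ge1$, so $u_j\ge(\kappa+\frac14)/(\kappa+2)>\frac12$, a contradiction. Induction from $u_0=1$ proves the claim.

**Step 3: The instances.** For $U\in\mathbb R^{2m\times K}$ with orthonormal columns and $\xi=(\xi',\xi'')\in\mathbb R^m\times\mathbb R^m$, let

$$\ell_U(\xi)=E(U^\top\xi)+40\|\xi-UU^\top\xi\|^2,\qquad\psi_U(\xi)=\ell_U(\xi)+\sum_{i=1}^m\tilde p(\xi'_i).$$

Take $F=[\sigma I_m,0]$ and $x^0=(z_0\mathbf 1/\sigma,0)$. In the coordinates $x=x^0+(h\xi'/\sigma,\,b\xi'')$, define

$$l(x)=Q\,\ell_U(\xi)-p'(z_0)h\sum_i\xi'_i.$$

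Then $\varphi(x)=Q\psi_U(\xi)+mp(z_0)$. The loss is strongly convex. Since $b\le h/\sigma$, its gradient is Lipschitz with constant $85Q/b^2=L$. In setting (a) it is quadratic, and so it is a least-squares function up to a constant.

If $R(x)\le\varepsilon$, then $\|\nabla l(x)+F^\top g\|\le\frac32\varepsilon$ for some subgradient $g$. After rescaling, $\psi_U$ has a subgradient $v=(v',v'')$ at $\xi$ with

$$\|v'\|\le\frac1{50},\qquad\|v''\|\le\frac1{50T}.\tag{20}$$

**Step 4: Stability near coordinate embeddings.** Call $U^\circ$ a *coordinate embedding* if its columns are distinct coordinate vectors, taken from the first half for the $u$-variables and from the second half for the $w$-variables.

For such a matrix, the terms depending only on $u_j$ contribute at least $u_j^2/2-40|u_j|\ge-800$ to $\psi_{U^\circ}$. Each unused coordinate contributes at least $20\xi_i^2$. Hence $\psi_{U^\circ}\ge-800N$. By Formula (19) and positive definiteness, there are also $\mu,B>0$, depending only on $N$ and $T$, such that

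$$\psi_{U^\circ}(\xi)\ge\tfrac\mu2\|\xi\|^2-B\|\xi\|,\qquad\langle v,\xi\rangle\ge\mu\|\xi\|^2-B\|\xi\|\quad\text{for }v\in\partial\psi_{U^\circ}(\xi).$$

Let $\nu=\|U-U^\circ\|$. Since $\nabla\ell_U(\xi)=U\nabla E(U^\top\xi)+80(I-UU^\top)\xi$ and $\ell_U(0)=\ell_{U^\circ}(0)$, we have

$$\|\nabla\ell_U(\xi)-\nabla\ell_{U^\circ}(\xi)\|\le C\nu(1+\|\xi\|),\qquad|\ell_U(\xi)-\ell_{U^\circ}(\xi)|\le C\nu(1+\|\xi\|)^2.$$

We can therefore choose $\varrho,\nu_0>0$, depending only on $N$ and $T$ and not on $m$, such that $\nu_0\varrho<\frac12$ and the following hold whenever $\nu\le\nu_0$.

- For $\|\xi\|>\varrho$, we have $\psi_U(\xi)\ge0$, and every subgradient of $\psi_U$ at $\xi$ has norm at least $1$.
- For $\|\xi\|\le\varrho$, the two differences above are at most $1/(1200T)$ and $\frac12$, respectively.

It follows that $\psi_U(0)-\inf\psi_U\le801N$, so the initial gap is at most $\Delta$.

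If $R(x)\le\varepsilon$, then Formula (20) forces $\|\xi\|\le\varrho$. Since $\frac1{50}+\frac1{1200}=\frac1{48}$, the claim applies to $(U^\circ)^\top\xi$ and gives $\langle U^\circ_K,\xi\rangle\ge\frac12$, where the subscript denotes the last column. Using $\nu_0\varrho<\frac12$, we conclude that

$$R(x)\le\varepsilon\quad\Longrightarrow\quad\langle U_K,\xi\rangle>0.\tag{21}$$

**Step 5: The resisting oracle.** Fix a large $m$. By adding queries if necessary, assume that the method queries $\xi^1,\dots,\xi^{K-1}$ and outputs $\xi^K$. We choose the column $U_i$ after seeing $\xi^i$.

Let $\Pi$ be the orthogonal projector onto the span of $\xi^1,\dots,\xi^i,U_1,\dots,U_{i-1}$. Its trace is at most $2K$. Hence some unused coordinate vector $U_i^\circ$ in the required half satisfies $\|\Pi U_i^\circ\|^2\le2K/(m-K)$. Let $U_i$ be the normalization of $(I-\Pi)U_i^\circ$. If $m$ is large enough in terms of $K$ and $\nu_0$, then $\|U-U^\circ\|\le\nu_0$.

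The columns $U_i,\dots,U_K$ are all orthogonal to $\xi^i$. By the support property in Step 2, the value and gradient of $\ell_U$ at $\xi^i$ depend only on $U_1,\dots,U_i$. Each query can therefore be answered consistently with the final instance. The output satisfies $\langle U_K,\xi^K\rangle=0$, so Formula (21) shows that its residual exceeds $\varepsilon$. ∎

### A.8 Proof of Theorem 4

Initially $\varphi_S(x^0)\le\varphi(x^0)$. Neither an inner run nor a switch increases $\varphi_S(x)$. Since $\varphi_S\ge l$, every point with $\varphi_S\le\varphi(x^0)$ has norm at most $D$.

*Length of an inner run.* The zero penalty has type $(0,\infty)$, so all stages are accepted by Lemma 3. In Lemma 4 the diameter is at most $2D$, and $A_0\le2D$. A stage of length $T$ thus ends with

$$\|\nabla\varphi_S(x_T)\|\le\tfrac32\delta\|y_T-x_T\|\le CL_\mu D/T^2.$$

An inner run therefore takes at most $C(1+\sqrt{L_\mu D/\varepsilon})$ steps. This is the known order for smooth convex minimization [10].

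*Decrease after a switch.* Suppose that $S$ is changed to $S'$ at the point $x$ by switching index $i$. Put $t=(Fx)_i$. We show that some $\tilde x$ satisfies

$$\varphi_{S'}(\tilde x)\le\varphi_S(x)-q_0.\tag{22}$$

If $H(t)\le\gamma\theta/2$, then $i$ was added to $S$. In this case $\tilde x=x$ works, because $q_0\le\gamma\theta/2$.

Otherwise, convexity and $H(0)=0$ give $tH'(t)\ge H(t)>\gamma\theta/2$. Consider $\chi(s)=\varphi_{S'}(sx)$. Only one index was switched, so

$$\chi'(1)=\langle\nabla\varphi_S(x),x\rangle\pm tH'(t),\qquad|\chi'(1)|\ge\frac{\gamma\theta}2-\varepsilon D\ge\frac{\gamma\theta}4.$$

For any $u\in\mathbb R$, the second derivative of $s\mapsto H(su)$ is $u^2/\mu$ when $|su|<\gamma\mu$, and zero when $|su|>\gamma\mu$. For $s\ge\frac12$ it is therefore at most $4\gamma^2\mu$. Since $m\gamma^2\mu=\gamma\eta\sqrt m\le\gamma\theta$, the derivative $\chi'$ is Lipschitz on $[\frac12,\frac32]$ with constant $\Lambda=LD^2+4\gamma\theta$.

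Move $s$ from $1$ by $\gamma\theta/(4\Lambda)\le\frac1{16}$ in the descent direction. This lowers $\chi$ by at least $\gamma^2\theta^2/(32\Lambda)=q_0$. Since $\chi(1)\le\varphi_S(x)$, Formula (22) follows.

Let $x'$ be the result of the next inner run. Both $x'$ and $\tilde x$ have norm at most $D$, so convexity gives

$$\varphi_{S'}(x')\le\varphi_{S'}(\tilde x)+2D\varepsilon\le\varphi_S(x)-q_0/2.$$

All these values lie between $\inf l$ and $\varphi(x^0)$. There are therefore at most $2\Delta_0/q_0$ switches, and the bound on the number of steps follows.

*The output.* By construction, $\nabla l(x)+F^\top g=\nabla\varphi_S(x)$ and $\|Fx-z\|\le\mu\gamma\sqrt m=\eta$.

For $i\in S$, the number $z_i$ attains the minimum defining $H((Fx)_i)$. Hence $g_i$ is a subgradient of $\gamma|\cdot|$ at $z_i$, and $\gamma|z_i|\le H((Fx)_i)<\gamma\theta$.

For $i\notin S$, we have $g_i=0$ and $\gamma|z_i|\ge H((Fx)_i)>\gamma\theta$.

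In both cases the penalty agrees near $z_i$ with a convex function that has the subgradient $g_i$. Thus $g\in\partial r(z)$. ∎

## References

[1] L. Qiao, B. Zhang, X. Lu, and J. Su, Adaptive linearized alternating direction method of multipliers for non-convex compositely regularized optimization problems, *Tsinghua Science and Technology*, vol. 22, no. 3, pp. 328–341, 2017.

[2] G. Li and T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, *SIAM Journal on Optimization*, vol. 25, no. 4, pp. 2434–2460, 2015.

[3] R. I. Boţ and D.-K. Nguyen, The proximal alternating direction method of multipliers in the nonconvex setting: Convergence analysis and rates, *Mathematics of Operations Research*, vol. 45, no. 2, pp. 682–712, 2020.

[4] W. Liu, Q. Lin, and Y. Xu, Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems, arXiv:2502.17770.

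[5] H. Zhang, N. Marumo, T. K. Pong, and A. Takeda, Complexity and convergence analysis of a single-loop SDCAM for Lipschitz composite optimization and beyond, arXiv:2512.24059.

[6] H. Lin, J. Yang, S. Chen, and S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172.

[7] G. Li and T. K. Pong, Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods, *Foundations of Computational Mathematics*, vol. 18, pp. 1199–1232, 2018.

[8] Z. Lu, Iterative hard thresholding methods for $l_0$ regularized convex cone programming, *Mathematical Programming*, vol. 147, pp. 125–154, 2014.

[9] Y. Yang and P. Li, Projective proximal gradient descent for a class of nonconvex nonsmooth optimization problems: Fast convergence without Kurdyka–Łojasiewicz (KŁ) property, in *Proceedings of ICLR*, 2023, arXiv:2304.10499.

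[10] J. Lee, C. Park, and E. K. Ryu, A geometric structure of acceleration and its role in making gradients small fast, in *Proceedings of NeurIPS*, 2021.

[11] D. Kim and J. A. Fessler, Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions, *Journal of Optimization Theory and Applications*, vol. 188, pp. 192–219, 2021.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions, in *Proceedings of ICML*, 2017.

[13] C. Jin, P. Netrapalli, and M. I. Jordan, Accelerated gradient descent escapes saddle points faster than gradient descent, in *Proceedings of COLT*, 2018, pp. 1042–1085.

[14] W. Kong, Complexity-optimal and parameter-free first-order methods for finding stationary points of composite optimization problems, *SIAM Journal on Optimization*, vol. 34, 2024.

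[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points II: First-order methods, *Mathematical Programming*, vol. 185, pp. 315–355, 2021.

[16] T. Zhang, Analysis of multi-stage convex relaxation for sparse regularization, *Journal of Machine Learning Research*, vol. 11, pp. 1081–1107, 2010.

[17] Y. Nesterov, Smooth minimization of non-smooth functions, *Mathematical Programming*, vol. 103, pp. 127–152, 2005.
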